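# Error Correction for the Multiplicative Matrix Compound Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many entries of the $k$th multiplicative compound of a real $n\times m$ matrix $A$ may be lost or wrong before $A$ can no longer be recovered. Let $1\le k<\min\{n,m\}$, and assume that all minors of $A$ of orders $k-1$, $k$ and $k+1$ are nonzero. It is shown that the least number of entries in which another compound can differ from that of $A$ is
$$d=\min\left\{\binom{n-1}{k-1}\binom{m-1}{k-1},\ \binom{n-1}{k}\binom{m-1}{k}\right\},$$
unless $(n,m,k)=(4,4,2)$. In that case the least number is $d=9$ for almost all matrices, but $8$ for some totally positive ones. Under the same assumption, a randomized algorithm using exact arithmetic recovers $A$ up to sign when at most $(1-\delta)d/6$ entries are wrong. It reads only a number of entries polynomial in $n$, $m$ and $1/\delta$. If $\min\{n,m\}\ge 3k$ or $\max\{n,m\}\le 3k/2$, it corrects $(1-\delta)d/2$ errors, and the constant $1/2$ is optimal.

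## 1 Introduction

The $k$th multiplicative compound $C_k(A)$ lists the minors of order $k$ of a matrix $A\in\mathbb R^{n\times m}$. It is a standard tool in multilinear algebra and in systems theory [1]. When $\operatorname{rank}A>k$, it determines $A$ up to sign [2, 3, 4], and Dey, Ofir and Grussler [4] recently gave an algorithm that computes $A$ from an exact and complete copy of $C_k(A)$.

That copy is highly redundant. For $n=m=2k$, it describes $n^2$ numbers by about $4^n/n$ minors. One may therefore regard $A\mapsto C_k(A)$ as a nonlinear error-correcting code, which raises two questions: (i) How many of the minors may be missing, or replaced by arbitrary numbers, without losing $A$? (ii) Can $A$ then be found efficiently?

To our knowledge, these questions have not been considered. Reconstruction from principal minors has been studied with exact or approximate data [5, 6]. Minors also appear in coding theory, but in linear codes. In affine Grassmann codes [7], the matrices index the positions and the message is a combination of minors. Johnson graph codes [8] are linear spans of vectors of maximal minors.

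In this paper, we answer question (i) for every matrix whose minors of orders $k-1$, $k$ and $k+1$ are nonzero, up to one unit in the single case $(n,m,k)=(4,4,2)$. This class contains almost all matrices and all totally positive ones. For $n=m=2k\ge6$, for example, any other compound differs from $C_k(A)$ in at least a quarter of its entries, and a quarter is attained. For the same class, we answer question (ii) by an algorithm that is polynomial in the size of $A$, rather than of $C_k(A)$. Its error tolerance is within a factor of three of the optimum, and is optimal up to a factor $1-\delta$ when $\min\{n,m\}\ge3k$ or $\max\{n,m\}\le3k/2$.

The distance is obtained by a discharging argument among the rows of the compound. The algorithm borrows the idea of enlarging a domain one index at a time, with sampling, from Goldreich and Levin [9]. Its recursion resembles recursive decoding of Reed–Muller codes [10].

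## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $S+j$, $S-j$ for adding or removing an index. Two $k$-sets are *adjacent* if they share $k-1$ elements. The $(I,J)$ entry of $C_k(A)$ is $\det A_{I,J}$. For a vector or matrix $x$, $\|x\|_0$ is the number of its nonzero entries, and the *weight* $w(x)$ is their proportion. We put
$$\ell=n-k,\quad h=m-k,\quad p=\frac kn,\quad q=\frac km,\quad N=\binom nk\binom mk,$$
$$g=\min\{pq,\ (1-p)(1-q)\},\qquad d=gN .$$
This is the number $d$ of the abstract. Comparing $q$ with $1-p$ gives
$$g\le p(1-p),\qquad g\le q(1-q). \tag{1}$$

We use the following form of the uniqueness theorem. It is [2, Proposition 4.1], applied over $\mathbb C$ to $B$ and $c^{1/k}A$, which have equal rank because $\operatorname{rank}C_k(A)=\binom{\operatorname{rank}A}{k}$.

**Lemma 1.** If $\operatorname{rank}A>k\ge1$ and $C_k(B)=c\,C_k(A)$ with $c\ne0$, then $B=sA$ with $s^k=c$.

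### 2.2 Exterior Algebra and Supports

The coordinates of $x\in\Lambda^k\mathbb R^m$ are indexed by $k$-subsets of $[m]$. The vector $x$ is *decomposable* if it is a wedge product of $k$ vectors. If also $x\ne0$, we write $\langle x\rangle$ for their span. A decomposable $x$, and its span, are *full* if no coordinate of $x$ vanishes. A decomposable vector is determined by one nonzero coordinate together with the coordinates at adjacent sets. Rows and columns of a compound are decomposable.

For an index $j$, write $x=x^-+x^+\wedge e_j$, where $x^\pm$ do not involve $e_j$. If $x$ is decomposable, it has a factorization in which only the last factor involves $e_j$. Hence $x^\pm$ are decomposable, and
$$x^-\ne0\ \Rightarrow\ x^+\in\Lambda^{k-1}\langle x^-\rangle,\qquad x^+\ne0\ \Rightarrow\ x^-\in x^+\wedge\mathbb R^{m-1}. \tag{2}$$

A $k$-vector is of *lower type* if it lies in $c\wedge\mathbb R^m$ for a full decomposable $(k-1)$-vector $c$. It is of *upper type* if it lies in $\Lambda^kW$ for a full subspace $W$ of dimension $k+1$. Vectors of either type are decomposable. The Hodge star preserves weights and interchanges the two types.

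**Lemma 2.** Let $0\ne z\in\Lambda^k\mathbb R^m$.

1. If $z$ is of lower type, then $w(z)\ge q$.
2. If $z$ is of upper type, then $w(z)\ge1-q$.
3. If $z$ is of both types, then $w(z)\ge1-1/(\max\{k,h\}+1)$.

These are the standard counts of bases in paving and sparse paving matroids (see [11, 12]), and the two linear spaces are examples of Johnson graph codes [8].

**Lemma 3.** Let $1\le k<m$, let $x,y\in\Lambda^k\mathbb R^m$ be decomposable with $x$ full, and let $z=y-x\ne0$.

1. $\|z\|_0\ge\binom{m-2}{k-1}$, that is, $w(z)\ge\frac m{m-1}q(1-q)$.
2. If $k\ge2$ and no index lies in every set of the support of $z$, then $w(z)\ge\min\{q,1/(k+1)\}$.
3. If $y\ne0$ and $\dim(\langle x\rangle\cap\langle y\rangle)\le k-2$, then the hypothesis of item 2 holds. If moreover $(m,k)=(6,3)$, then $\|z\|_0\ge7$.

Item 1 parallels the distance lemma for linear polynomials on a Boolean slice [13, Lemma 1.2]. Proofs of Lemmas 2 and 3 are given in Appendix A.

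## 3 Main Results

From now on, $1\le k<\min\{n,m\}$. We call $A\in\mathbb R^{n\times m}$ *$k$-regular* if all its minors of orders $k-1$, $k$ and $k+1$ are nonzero. Define
$$d_k(A)=\min\{\|C_k(B)-C_k(A)\|_0:\ B\in\mathbb R^{n\times m},\ C_k(B)\ne C_k(A)\}.$$
No assumption is made on $B$. We first ask:

*How few minors of order $k$ can one change?*

There are two natural ways to change few of them.

**Proposition 1.** If $A$ is $k$-regular, then $d_k(A)\le d$.

*Proof.* Changing the entry $a_{11}$ changes exactly the $pqN$ minors that contain it.

For the second construction, permute so that $a_{11}\ne0$. Put $R=A_{:,1}A_{1,:}/a_{11}$ and $S=A-R$. Since $R$ has rank one, $C_k(A+tR)$ is affine in $t$, and so equals $(1+t)C_k(A)-tC_k(S)$. For $t>0$ and $B=(1+t)^{-1/k}(A+tR)$, we obtain
$$C_k(B)-C_k(A)=-\tfrac t{1+t}\,C_k(S).$$
The minor $\det S_{I,J}$ vanishes if $1\in I$ or $1\in J$. Otherwise it equals $\det A_{I\cup\{1\},J\cup\{1\}}/a_{11}\ne0$. So exactly $(1-p)(1-q)N$ minors change. ∎

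The next example shows that one can occasionally do better.

**Example 1.** Let $(n,m,k)=(4,4,2)$, so that $d=9$, and let $a_{ij}=2^{-(i-j)^2}$. This is a positive diagonal scaling of the Vandermonde matrix $(4^{ij})$, so it is totally positive. It preserves the two planes $E_\pm=\operatorname{span}\{e_1\pm e_4,\ e_2\pm e_3\}$, on which its determinants are $\Delta_+=1215/1024$ and $\Delta_-=315/1024$.

Let $B$ equal $tA$ on $E_+$ and $t^{-1}A$ on $E_-$, where $t^2=\Delta_-/\Delta_+$. The two compounds agree on $E_+\wedge E_-$. Its orthogonal complement is spanned by
$$(e_1\pm e_4)\wedge(e_2\pm e_3)=u\pm v,\qquad u=e_{12}-e_{34},\quad v=e_{13}-e_{24},$$
where $e_{ij}=e_i\wedge e_j$. On these two vectors, $C_2(A)$ has eigenvalues $\Delta_\pm$ and $C_2(B)$ has eigenvalues $\Delta_\mp$. Therefore
$$C_2(B)-C_2(A)=\tfrac12(\Delta_--\Delta_+)(uv^\top+vu^\top),$$
which has only $8$ nonzero entries.

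Our first result says that no other triple $(n,m,k)$ admits such an improvement.

**Theorem 1.** Let $A\in\mathbb R^{n\times m}$ be $k$-regular.

1. If $(n,m,k)\ne(4,4,2)$, then $d_k(A)=d$.
2. If $(n,m,k)=(4,4,2)$, then $d_2(A)\in\{8,9\}$. The value is $9$ for almost all $A$, and $8$ for the matrix of Example 1.

In case 1, Lemma 1 shows that $A$ is determined up to sign after any $d-1$ entries of $C_k(A)$ are erased, or after fewer than $d/2$ entries are altered. By Proposition 1, neither bound can be improved.

**Remark 1.** The condition $\operatorname{rank}A>k$ alone does not suffice. Changing an off-diagonal entry of $I_n$ changes only $\binom{n-2}{k-1}$ minors. Also, applying Lemma 3 to rows and columns separately gives only $d_k(A)\ge\binom{n-2}{k-1}\binom{m-2}{k-1}$. For large $n=m=2k$, this is about $N/16$, whereas $d=N/4$.

For the algorithm, we count queries to the data and exact real operations, including comparisons and $k$th roots. Put
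$$\lambda=\min\left\{g,\ \frac{1-q}3,\ \frac{q(1-q)}2\right\}.$$

**Theorem 2.** Let $0<\delta<1$, let $A$ be $k$-regular, and let $M$ differ from $C_k(A)$ in at most $(1-\delta)\lambda N/2$ entries. There is a randomized algorithm that, given $n,m,k,\delta$ and access to $M$, returns $sA$ for some $s$ with $s^k=1$, with probability at least $2/3$. Its number of queries and operations is polynomial in $n$, $m$ and $1/\delta$.

One always has $\lambda N\ge d/3$. If $\min\{n,m\}\ge3k$ or $\max\{n,m\}\le3k/2$, then $\lambda N=d$.

The proofs, given in Section 4, rest on three steps.

1. **Redistribution.** Rows in which two compounds differ have enough surplus weight to compensate for the rows in which they agree.
2. **Row decoding.** A single row or column of a compound can be corrected by sampling.
3. **Extension.** Once one column is known, a partial solution can be extended by linear algebra, one index at a time.

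For a set $S$ of row indices, let $a_S$ be the wedge product of those rows of $A$, and let $X_S$ be their span. Define $b_S$ and $Y_S$ in the same way for $B$. If $A$ is $k$-regular, then $X_S$ is full of dimension $|S|$ for $|S|\in\{k-1,k,k+1\}$.

### 3.1 Redistributing Weight Between Rows

In this subsection we assume the following:

- $A$ is $k$-regular and $k\ge2$;
- either $\ell\ge h\ge2$ or $\ell=1<h$;
- $D=C_k(B)-C_k(A)$ is nonzero but has a zero column $J_0$.

The rows of $D$ are $z_I=b_I-a_I$. Call $I$ *clean* if $z_I=0$, and *dirty* otherwise. The vectors $a_I$ and $b_I$ have the same nonzero $J_0$ coordinate. Hence any $k$ rows of $B$ are independent, and $I$ is clean exactly when $Y_I=X_I$.

Call a $(k-1)$-set *shared* if it lies in two clean sets. Taking intersections and sums of subspaces gives
$$T\text{ shared}\ \Rightarrow\ Y_T=X_T, \tag{3}$$
$$|U|=k+1\text{ and }U\text{ contains two clean sets}\ \Rightarrow\ Y_U=X_U. \tag{4}$$

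Give each $k$-set $I$ the initial amount $w(z_I)$. Each dirty set $I$ then pays each adjacent clean set $H$. With $T=I\cap H$ and $U=I\cup H$, the payment *through* $T$ is

- (P1) $g/k$, if $T$ is shared;
- (P2) $g/\ell$, if $T$ is not shared and $Y_U\subseteq X_U$;
- (P3) $g/(k\ell)$, otherwise.

**Lemma 4.** Every clean set $H$ receives at least $g$.

*Proof.* Suppose first that some $T=H-i$ is not shared. Fix $j\notin H$ and put $U=H+j$. If $Y_U\subseteq X_U$, the dirty set $T+j$ pays $g/\ell$. Otherwise, by (4), all $k$ other $k$-subsets of $U$ are dirty, and each pays at least $g/(k\ell)$. Summing over the $\ell$ choices of $j$ gives at least $g$.

Suppose now that every $H-i$ is shared. It suffices to show that each lies in a dirty set, since $H$ then receives $k$ payments of $g/k$. Assume instead that all $k$-sets containing some $H-i_0$ are clean.

Intersecting the spaces in (3) gives $b_i=s_ia_i$ for $i\in H$, where $a_i,b_i$ denote rows and $\prod_i s_i=1$. Thus, whenever $H-i+j$ is clean,
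$$b_j-s_ia_j\in X_{H-i}.$$
This holds for $i_0$ with every $j\notin H$, and for each $i\in H$ with some $j\notin H$. As $a_j\notin X_H$, all $s_i$ have a common value $s$, with $s^k=1$. We may therefore write $b_j=sa_j+\sum_{i\in H}c_{ij}a_i$ for every $j\notin H$. Then
$$z_{H-i+j}=\pm s^{k-1}c_{ij}\,a_H .$$
The $J_0$ coordinate forces $c_{ij}=0$. Hence $B=sA$ and $D=0$, a contradiction. ∎

**Lemma 5.** Every dirty set $I$ keeps at least $g$, with one possible exception. The exception requires $(n,m,k)=(4,4,2)$, $\|z_I\|_0=2$, $X_I\cap Y_I=0$, and two payments (P3). In that case $I$ keeps $5/24$.

*Proof.* Write $X=X_I$, $Y=Y_I$ and $z=z_I$. If $I$ pays nothing, use Lemma 3.1 and (1). Otherwise, each payment constrains $Y$ as follows.

- For (P1), equation (3) gives $X\cap Y=X_T$.
- For (P2), both spaces lie in $X_U$. So $\dim(X\cap Y)=k-1$, and $z$ is of upper type.
- For (P3), $Y\not\subseteq X_U$, because $Y_U=Y+X_H$. Thus $Y\cap X_U=Y_T\subseteq X_H$, and so $X\cap Y\subseteq X\cap X_H=X_T$. Since $X_T$ and $Y_T$ are hyperplanes of $X_H$, also $\dim(X\cap Y)\ge k-2$.

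At most $\ell$ payments go through a shared set, and at most one through any other.

**Case 1: $\dim(X\cap Y)=k-1$.** All payments (P1) and (P3) go through one set $T_0$, namely the one with $X_{T_0}=X\cap Y$. They total at most $g\ell/k$, and if there is any, then $z$ is of lower type.

If there is no payment (P2), Lemma 2.1 gives
$$w(z)\ge q\ge g/p=g+g\ell/k.$$
If all payments are (P2), there are at most $k$ of them, and Lemma 2.2 gives
$$w(z)\ge1-q\ge g/(1-p)=g+gk/\ell.$$

In the remaining situation, $z$ is of both types, and no payment (P2) goes through $T_0$. It suffices to show that $w(z)\ge1-\sigma$, where
$$1-\sigma=g\left(1+\frac\ell k+\frac{k-1}\ell\right).$$
Using $g\le pq$ and $g\le(1-p)(1-q)$ in two ways, we get
$$1-\sigma=\frac gp+\frac{g(k-1)}\ell\le q+\frac{(1-q)(k-1)}n=1-\frac{h(\ell+1)}{nm},$$
$$1-\sigma\le\frac g{1-p}+\frac{g\ell}k\le1-q+q(1-p)=1-\frac{k^2}{nm}.$$
Therefore
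$$n=(k-1)+(\ell+1)\le\sigma nm\left(\frac{k-1}{k^2}+\frac1h\right).$$
With $\kappa=\max\{k,h\}$ and $h\ge2$, this yields
$$\frac1\sigma\le m\,\frac{k-1}{k^2}+1+\frac kh\le\frac{2\kappa}4+1+\frac\kappa2=\kappa+1.$$
Lemma 2.3 completes this case.

**Case 2: $\dim(X\cap Y)=k-2$.** All payments are (P3). They go through distinct sets $T$ with $X\cap Y\subseteq X_T$. Three such spaces $X_T$ would meet in dimension $k-3$, so there are at most two payments. By (4), they also have distinct sets $U$.

If $\ell=1$, there is therefore only one payment, and Lemma 3 gives
$$w(z)\ge\min\left\{q,\frac1{k+1}\right\}\ge\min\left\{q,\frac{1-q}k\right\}=\frac gp=g+\frac gk .$$

If $\ell\ge h\ge2$, it suffices to show that $w(z)\ge g(1+2/(k\ell))$. Lemma 3.1 and (1) give $w(z)\ge g(1+1/(m-1))$. This is enough whenever
$$k\ell-2(m-1)=(k-2)(\ell-2)-2+2(\ell-h)\ge0 .$$
The remaining parameters have $\ell=h$ and fall into three groups.

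- If $\{k,\ell\}=\{2,r\}$ with $r\ge3$, then $n=m=r+2$ and $g=4/n^2$. Lemma 3.1 gives $w(z)\ge\frac{2r}{n(r+1)}\ge g(1+1/r)$, because $r^2(r+2)\ge2(r+1)^2$.
- If $k=\ell=3$, then Lemma 3.3 gives $w(z)\ge7/20>11/36=g(1+2/9)$.
- If $k=\ell=2$, then $g=1/4$, each payment is $1/16$, and $w(z)\ge1/3$. Less than $g$ remains only if $w(z)=1/3$ and there are two payments, which leaves $5/24$. ∎

### 3.2 Decoding a Single Row

Say that $y$ is *$(\theta,\delta)$-close* to $x$ if $w(y-x)\le(1-\delta)\theta/2$. A *$\theta$-decoder* for a family of words is a randomized algorithm that queries a word $(\theta,\delta)$-close to a member $x$, and returns a description of $x$ with probability at least $1-\eta$. Its time must be polynomial in $n$, $m$, $1/\delta$ and $\log(1/\eta)$.

Decomposable vectors are stored as lists of factors. Signs caused by reordering indices are known, and we suppress them. A run is abandoned if a linear algebra step fails. Within each routine below, the subroutines are called with failure probabilities summing to at most $1/2$. All values of $\theta$ will be at least an inverse polynomial in $n,m$. We use two tools.

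**Selection.** Suppose a polynomial-time routine returns $x$ with probability at least $\delta^2/8$. Suppose also that every other possible output differs from $x$ in a proportion at least $\theta$ of positions, and that entries of outputs can be evaluated in polynomial time. Then there is a $\theta$-decoder. Repeat the routine, estimate the distance of each output from the data by sampling, and keep the closest. Wrong outputs have relative distance at least $(1+\delta)\theta/2$, so Hoeffding's inequality gives the claim.

**Random chains.** For $K\subseteq U$, the *interval* $[K,U]$ consists of the $k$-sets between $K$ and $U$. Its *type* is $(\alpha,\beta)=(k-|K|,|U|-k)$. Choose an index uniformly from $U\setminus K$. A *deletion* removes it from $U$, and drops a proportion $\alpha/(\alpha+\beta)$ of the interval. A *contraction* adds it to $K$, and drops a proportion $\beta/(\alpha+\beta)$.

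Fix the sequence of kinds of steps in advance. All sets are equally likely to survive each step, so the averages of any function over the successive intervals form a martingale. Doob's maximal inequality gives:

$(\ast)$ If the data are $(\theta,\delta)$-close, then with probability at least $\delta/2$ their restrictions to all intervals of the chain are $(\theta,\delta/2)$-close.

The *balanced chain* starts from all $k$-sets. It deletes when $\beta\ge\alpha$, contracts otherwise, and stops at type $(1,1)$.

**Lemma 6.**

1. For a given full $c$, the space $c\wedge\mathbb R^m\subseteq\Lambda^k\mathbb R^m$ has a $q$-decoder. For a given full $W$ of dimension $k+1$, the space $\Lambda^kW$ has a $(1-q)$-decoder.
2. The full decomposable vectors in $\Lambda^k\mathbb R^m$ have a $q(1-q)$-decoder.

*Proof.* 1. Let the unknown word be $c\wedge v$. Take a chain of deletions $[m]=U_m\supset\dots\supset U_k$, and any $(k-1)$-set $U_{k-1}\subset U_k$. Since $c$ is full, we may normalize $v$ to vanish on $U_{k-1}$.

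Suppose that $v$ is known on $U_{t-1}$, and let $U_t=U_{t-1}+j$. Each $k$-set $J$ with $j\in J\subseteq U_t$ gives a linear equation for $v_j$, with nonzero coefficient $\pm c_{J-j}$. These sets form a proportion $k/t\ge q$ of the interval. On the event in $(\ast)$, a proportion at most $(1-\delta/2)/2$ of the equations are wrong, so a sampled majority finds $v_j$. Now apply selection with Lemma 2.1. The second statement follows by the Hodge star.

2. Take the balanced chain on $[m]$. The quantity
$$\theta(\alpha,\beta)=\frac{\alpha\beta}{(\alpha+\beta)(\alpha+\beta-1)}$$
starts above $q(1-q)$ and never decreases. Indeed, a deletion multiplies it by $\frac{(\beta-1)(\alpha+\beta)}{\beta(\alpha+\beta-2)}$, which is at least $1$ when $\beta\ge\alpha$. Contractions are symmetric.

Assume the event in $(\ast)$. Both entries of the last interval are then correct, and we undo the steps in reverse order. On an interval of type $(\alpha,\beta)$, the unknown word is a full decomposable $\alpha$-vector $x$ in dimension $\alpha+\beta$.

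If the step from this interval was a deletion, we know $x^-$. The data for $x^+$ are $(\frac\beta{\alpha+\beta-1},\frac\delta2)$-close, and (2) and item 1 recover $x^+$. If it was a contraction, we know $x^+$. The data for $x^-$ are $(\frac\alpha{\alpha+\beta-1},\frac\delta2)$-close, and (2) and item 1 recover $x^-$. In both cases, linear algebra gives a factorization of $x$. Finally, apply selection with Lemma 3.1. ∎

### 3.3 Extending a Partial Solution

Let $A$ be $k$-regular, and let $[K,U]$ be an interval of row sets, of type $(\alpha,\beta)$ with $\alpha,\beta\ge1$. A *model* of this interval is a matrix $B$, with rows indexed by $U$, such that $b_I=a_I$ for all $I\in[K,U]$. Call a matrix *admissible* if, in blocks indexed by $K$ and $U\setminus K$, it has the form
$$P=\begin{pmatrix}P_0&0\\ *&s\,\mathrm{Id}\end{pmatrix},\qquad s^\alpha\det P_0=1 .$$
For $K\subseteq V\subseteq U$, left multiplication by $P$ multiplies the wedge product of the rows in $V$ of any matrix by $s^{|V|-k}$.

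**Lemma 7.** The models are exactly the matrices $PA_{U,:}$ with $P$ admissible.

*Proof.* These matrices are models by the preceding observation. Conversely, let $B$ be a model and fix $I\in[K,U]$. For $e\in I\setminus K$, the set $I-e$ lies in two members of the interval, so $Y_{I-e}=X_{I-e}$. Intersecting over $e$ gives $Y_K=X_K$. Thus $B_{K,:}=P_0A_{K,:}$ with $P_0$ invertible.

Let $\bar A,\bar B$ consist of the rows in $U\setminus K$, taken modulo $X_K$. Then $\operatorname{rank}\bar A>\alpha$ and $\det P_0\cdot C_\alpha(\bar B)=C_\alpha(\bar A)$. Lemma 1 finishes the proof. ∎

When a deletion or contraction is undone, we call the restored rows of the compound the *new block*.

**Lemma 8.** Suppose we know a model of $[K,U]$ and one column $J_0$ of $C_k(A)$. Suppose that the data in the new block are $(q,\delta)$-close in the case of a deletion, or $(1-q,\delta)$-close in the case of a contraction. Then a model of the larger interval can be found with probability at least $1-\eta$, in time polynomial in $n,m,1/\delta,\log(1/\eta)$.

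*Proof.* Let the model be $B=PA_{U,:}$, where $P$ is unknown. We first write the new block as $F(y)$, where $F$ is a known linear map and $y$ is an unknown vector.

- *Deletion of $j$.* The new sets are $T+j$, with $K\subseteq T\subseteq U$ and $|T|=k-1$. Listing $j$ last, the corresponding row is $b_T\wedge y$, for $y=sa_j$. It lies in a known space of lower type.
- *Contraction of $i\in K$.* The new sets are $V-i$, with $K\subseteq V\subseteq U$ and $|V|=k+1$. Listing $i$ first, the corresponding entries are $\det[\,y_V\ \ B_{V,J}\,]$, for $y=s^{-1}Pe_i$. The row lies in the known space $\Lambda^kY_V$ of upper type.

In both cases, every column of $F(y)$ is decomposable, for every $y$.

*Claim.* If $F(y)$ vanishes in a row $I$, and at $(I',J_0)$ for all new sets $I'$ adjacent to $I$, then $F(y)=0$. In the case of a contraction, $y=0$.

For a deletion, let $I=T+j$. The zero row gives $y=\sum_{e\in T}c_eb_e$. For $e\in T\setminus K$, choose $e'\in U\setminus T$. Row $T-e+e'+j$ equals $\pm c_ea_{T+e'}$, so its $J_0$ entry forces $c_e=0$. Hence $y\in Y_K$ and $F(y)=0$.

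For a contraction, let $I=V-i$. The zero row reads $\sum_{e\in V}\pm y_eb_{V-e}=0$, and $b_V\ne0$ gives $y_V=0$. For $e'\in U\setminus V$, choose $e\in V\setminus K$. Row $V-e+e'-i$ equals $\pm y_{e'}a_{V-e}$, so $y_{e'}=0$. This proves the claim.

Let $\theta$ be $q$ or $1-q$, according to the kind of step. Choose a new set $I$ at random and decode its row by Lemma 6.1. By Markov's inequality, that row is $(\theta,\delta/2)$-close with probability at least $\delta/2$. Then solve for $y$, requiring that $F(y)$ have the decoded row, and have the known entries of column $J_0$ at $I$ and at its neighbors in the block. This is a linear system of polynomial size, since the row prescribes just $y$ modulo $Y_T$, or $y_V$.

If the decoded row is correct, the claim shows that $F(y)$ is the true block. In any case, a solution reproduces all of column $J_0$ of the block, by decomposability. By the claim again, a wrong output then differs from the true block in every row. Lemma 2 shows that it differs in a proportion at least $\theta$ of positions, so selection recovers the block.

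It remains to update the model. For a deletion, append $y$ to $B$ as row $j$. For a contraction, the claim gives $y=s^{-1}Pe_i$, so $y_K\ne0$. Find an admissible $P'$, with scalar $s'$, such that $P'y=s'e_i$. If $|K|\ge2$, elimination does this with $s'=1$. If $K=\{i\}$, then $y_i=s^{-k}$, and we take for $s'$ a real $k$th root of $y_i$. The matrix $P'B$ is still a model of $[K,U]$, and
$$\det[\,(e_i)_V\ \ (P'B)_{V,J}\,]=\det[\,y_V\ \ B_{V,J}\,].$$
So it also reproduces the new block. ∎

## 4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Proposition 1 gives the upper bound. If $k=1$ or $\ell=h=1$, then $d=1$ and there is nothing more to prove. Otherwise, after transposing if necessary, $k\ge2$ and either $\ell\ge h\ge2$ or $\ell=1<h$.

Let $D=C_k(B)-C_k(A)\ne0$. If $D$ has no zero column, then Lemma 3.1, applied to every column, gives $w(D)>p(1-p)\ge g$. If $D$ has a zero column, Section 3.1 applies. Payments preserve the average amount held, which is $w(D)$. Lemmas 4 and 5 therefore give $w(D)\ge g$, unless the exception in Lemma 5 occurs. This proves item 1.

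Suppose that the exception occurs at $I$. There are then two clean sets, and each of the other four sets ends with at least $5/24$. Hence
$$\|D\|_0\ge6\left(2\cdot\tfrac14+4\cdot\tfrac5{24}\right)=8 .$$

The two payments of $I$ have different sets $T$ and different sets $U$, so their recipients are complementary pairs $H,H^c$. By Lemma 3.3, the support of $z_I$ also consists of complementary pairs $J,J^c$. Since $I$ meets $H$,
$$z_I\wedge a_H=b_I\wedge b_H-a_I\wedge a_H=0,$$
and likewise $z_I\wedge a_{H^c}=0$. These two linear equations for the two nonzero coordinates of $z_I$ force
$$\det A_{H,J}\,\det A_{H^c,J^c}=\det A_{H,J^c}\,\det A_{H^c,J}.$$
For each $H,J$, this identity fails for a suitable permutation matrix. Thus the exception can occur only for $A$ in a set of measure zero. Example 1 completes item 2. ∎

*Proof of Theorem 2.* The data are $(\lambda,\delta)$-close to $C_k(A)$. Consider the following routine.

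1. Choose a random column $J_0$ and decode it by Lemma 6.2.
2. Independently, choose a balanced chain of row sets. Decode the two rows of its last interval by Lemma 6.2.
3. Form a model of that interval. To do so, choose a basis of the intersection of the two decoded subspaces, and add one suitably scaled vector from each.
4. Undo the steps of the chain by Lemma 8, and return the final model.

By Markov's inequality and $(\ast)$, with probability at least $\delta^2/4$, the column and all intervals of the chain are $(\lambda,\delta/2)$-close. Assume this event. Step 1 is valid because $\lambda\le p(1-p)$. Step 2 is valid because each of the two rows is $(2\lambda,\delta/2)$-close and $2\lambda\le q(1-q)$.

The balanced chain first reduces the larger of $\alpha,\beta$ until they are equal. After that, it alternates between deletions at types $(r,r)$ and contractions at types $(r,r-1)$, with $r\ge2$. Thus a deletion drops a proportion at least $\min\{p,1/2\}$ of its interval, and a contraction at least $\min\{1-p,1/3\}$. Since
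$$\lambda\le q\min\{p,\tfrac12\},\qquad \lambda\le(1-q)\min\{1-p,\tfrac13\},$$
every new block satisfies the hypothesis of Lemma 8, with $\delta/2$ in place of $\delta$.

The routine therefore returns a matrix with compound $C_k(A)$ with probability at least $\delta^2/8$. By Theorem 1, any other compound differs from $C_k(A)$ in a proportion at least $\lambda$ of positions. This includes the case $(4,4,2)$, where $\lambda=1/8<8/36$. Selection and Lemma 1 give the required algorithm. Its time is polynomial, because the subroutines are nested to bounded depth and each makes polynomially many calls.

Finally, (1) gives $\lambda\ge g/3$. If $p,q\le1/3$ or $p,q\ge2/3$, the definition gives $\lambda=g$. ∎

## 5 Conclusion

For $k$-regular matrices and $(n,m,k)\ne(4,4,2)$, we determined exactly how many erased or corrupted minors the compound can tolerate. We also gave a randomized algorithm that corrects a constant fraction of the tolerable number of errors while reading polynomially many entries.

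Two questions remain. First, our algorithm is not shown to approach $d/2$ errors for all parameters. For $n=m=2k\ge6$, it handles any fixed error proportion below $1/16$, whereas the limit for uniqueness is $1/8$. Second, it assumes exact arithmetic, and it would be useful to allow small perturbations of all minors together with gross errors in some of them.

## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For item 1, let $z=c\wedge v$. We show that $\|z\|_0\ge\binom{m-1}{k-1}$ by induction on $m$. This is clear if $k=1$ or $k=m$. Otherwise, choose $j$ with $z^-\ne0$. Subtracting a vector of $\langle c\rangle$ from $v$, we may assume that $v_j=0$. Then $z^-=c^-\wedge v$ and $z^+=-c^+\wedge v$ are of lower type. Moreover $z^+\ne0$, because $\langle c^+\rangle\subseteq\langle c^-\rangle$. Thus
$$\|z\|_0\ge\binom{m-2}{k-1}+\binom{m-2}{k-2}=\binom{m-1}{k-1}.$$
Item 2 follows by the Hodge star.

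For item 3, take a $k\times m$ matrix whose rows form a basis of $\langle z\rangle$. Any $k-1$ of its columns are independent, since $z$ is of lower type. Any $k+1$ have rank $k$, since $z$ is of upper type. So no two adjacent coordinates of $z$ both vanish. Each $(k+1)$-set therefore contains at most one zero among its $k+1$ subsets of size $k$. Each $(k-1)$-set has at most one zero among its $h+1$ supersets of size $k$. Averaging gives the bound. ∎

*Proof of Lemma 3.* 1. We use induction on $m$, the cases $k=1$ and $k=m-1$ being clear. Split at any index. If $z^-=0$, then $z^+$ is of upper type by (2). If $z^+=0$, then $z^-$ is of lower type. In both cases, Lemma 2 gives $\|z\|_0\ge\binom{m-2}{k-1}$. Otherwise, induction gives
$$\|z\|_0\ge\binom{m-3}{k-1}+\binom{m-3}{k-2}=\binom{m-2}{k-1}.$$

2. For $k+1\le m\le k^2$, item 1 gives $w(z)\ge1/(k+1)$, because
$$k(k+1)(m-k)-m(m-1)=(m-k-1)(k^2-m)\ge0 .$$
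For $m>k^2$, we use induction on $m$. Suppose that some pair $\{i,j\}$ meets every set of the support. The two vectors $z^-$ obtained by splitting at $i$ and at $j$ are nonzero and have disjoint supports. By item 1,
$$\|z\|_0\ge2\binom{m-3}{k-1}=2\left(1-\frac{k-1}{m-1}\right)\left(1-\frac{k-1}{m-2}\right)\binom{m-1}{k-1}\ge2\cdot\frac34\cdot\frac23\binom{m-1}{k-1},$$
so $w(z)\ge q$.

If there is no such pair, then for every index the vector $z^-$ satisfies the hypothesis in dimension $m-1$. Since $w(z)$ is the average of these $w(z^-)$, induction gives $w(z)\ge\min\{k/(m-1),1/(k+1)\}$.

3. If $z^-=0$ at some index $j$, both subspaces lie in $\langle x^-\rangle+\mathbb Re_j$. If $z^+=0$, both contain $\langle x^+\rangle$. Either possibility gives an intersection of dimension at least $k-1$. Hence $z^-$ and $z^+$ are nonzero at every index, which proves the first assertion.

Let $(m,k)=(6,3)$. By item 1, each $z^\pm$ has at least three nonzero coordinates. If $\|z\|_0=6$, every index $i$ therefore lies in exactly three triples of the support. Apply item 2 to $z^+$, with $(m,k)=(5,2)$. Since $3/10<1/3$, these three triples share a second index $i^*$, which is unique. They are also the three triples containing $i^*$. Thus $i\mapsto i^*$ is an involution without fixed points that preserves each triple of the support. This is impossible for a set of odd size. ∎
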